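# Control randomization for fully nonlinear HJB equations: convergence rates with piecewise constant empirical regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the whole error of the control randomization algorithm of Kharroubi, Langrené and Pham, empirical regression included, when the regression basis is piecewise constant. The data are only assumed Lipschitz: the controlled volatility may be degenerate, and the driver may depend on $(y,z)$ without convexity. The law of the $q$-dimensional randomized control must give mass at least of order $r^q$ to balls of radius $r$. Take $d$ state variables, $M$ paths and a large enough number $N$ of dates. Up to arbitrarily small losses in the exponents, the regression error is $O(M^{-1/(qN+d+2)})$ if all paths start from one point, and $O(M^{-1/(d+q+2)})$ if the starting point has a heavy-tailed density. The resulting rates towards the HJB solution are respectively logarithmic and polynomial in $M$. When $d>q$, the first starting rule forces a worst-case exponent of order $1/(qN)$, and a logarithmic global rate, on every estimator that evaluates the rewards only along the simulated paths.

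## 1 Introduction

Let $A$ be a compact subset of $\mathbb R^q$. We are interested in the Hamilton–Jacobi–Bellman (HJB) equation

$$\partial_tv+\sup_{a\in A}\Big\{b(x,a)\cdot D_xv+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(x,a)D_x^2v\big)+f\big(x,a,v,\sigma^\top(x,a)D_xv\big)\Big\}=0\tag{1.1}$$

on $[0,T)\times\mathbb R^d$, with $v(T,\cdot)=g$. For $f=f(x,a)$ it describes the control problem

$$v(t,x)=\sup_\alpha\mathbb E^{t,x}\Big[\int_t^Tf(X_s^\alpha,\alpha_s)ds+g(X_T^\alpha)\Big],\qquad dX^\alpha_s=b(X^\alpha_s,\alpha_s)ds+\sigma(X^\alpha_s,\alpha_s)dW_s,\tag{1.2}$$

where $W$ is an $\ell$-dimensional Brownian motion.

Kharroubi and Pham [15] replace the control by a process $I$, independent of $W$, which jumps at rate $\lambda>0$ to independent positions of law $\mu$. They represent $v$ by a backward SDE with nonpositive jumps. Kharroubi, Langrené and Pham [13] turned this into an algorithm. One simulates $M$ paths of $I$ and of the corresponding Euler scheme $X$ on $N$ dates. Going backward in time, one regresses on the pair $(X_i,I_i)$ and maximizes the fitted function in its second variable.

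The following assumptions are in force.

1. The functions $b,\sigma,f,g$ are $L$-Lipschitz, and $|b(0,a)|$, $|\sigma(0,a)|$, $|f(0,a,0,0)|$, $|g(0)|$ are at most $L$.
2. $I_0$ has law $\mu$, and $\mu\{a':|a'-a|\le r\}\ge c_Ar^q$ for some $c_A>0$, all $a\in A$ and all $r\le1$.

The first is the assumption of [13]. The second concerns a law chosen by the user, and can always be met: project the uniform law on the unit neighbourhood of $A$ onto $A$. Under Assumption 1, equation (1.1) has a unique continuous viscosity solution $v$ of polynomial growth, which is given by (1.2) when $f=f(x,a)$ [5].

The main estimate of [13], Proposition 2.2, concerns a substitute for the algorithm, in which the projections are exact and are recomputed for every feedback control. That paper leaves open the analysis of the scheme it actually runs, with empirical regressions on $(X_i,I_i)$.

Our aim is to carry out this analysis for piecewise constant bases. An example in Section 2.2 shows that some restriction on the basis is necessary. The answer depends on the starting point $X_0$, which is independent of $(W,I)$. With $\langle x\rangle=(1+|x|^2)^{1/2}$, we consider two cases.

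- **(P)** $X_0=x_0$ is deterministic, as in [13, 14].
- **(D)** $X_0$ has a density bounded below by $c_0\langle x\rangle^{-k}$, for some $c_0>0$ and $k>d$.

Let $y_0$ be the value of the exact discrete scheme (2.1), and $\hat y_0$ that of the empirical scheme (2.3).

**Theorem 1.1.** *Let Assumptions 1 and 2 hold, and let $\eta\in(0,1]$. There are $C,p,N_0$ such that, for all $N\ge N_0$ and $M\ge1$, the regression cells can be chosen so that*

$$\|\hat y_0(x_0)-y_0(x_0)\|_2\le C\langle x_0\rangle^pN^{\frac12+\frac1q}M^{-\frac1{qN+d+2+\eta}}\qquad\text{under (P)},$$

$$\|\hat y_0(x)-y_0(x)\|_2\le C\langle x\rangle^pN\,M^{-\frac1{d+q+2+\eta}},\quad x\in\mathbb R^d,\qquad\text{under (D)}.$$

*For large $M$ and a suitable $N=N(M)$,*

$$\|\hat y_0(x_0)-v(0,x_0)\|_2\le C\langle x_0\rangle^p(\log M)^{-\frac14+\eta}\qquad\text{under (P)},$$

$$\|\hat y_0(x)-v(0,x)\|_2\le C\langle x\rangle^pM^{-\frac1{5d+3q+6}+\eta},\quad x\in\mathbb R^d,\qquad\text{under (D)}.$$

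The slow rates under (P) are caused by the forward simulation. Take $A=[0,1]^q$, $d>q$ and $\ell\ge q$. Theorem 3.3 shows that any estimator which evaluates $f$ and $g$ only along the paths has worst-case error at least $cN^{-1/2}M^{-1/(q(N-1))}$ for $y_0$, and at least $c/\log M$ for $v$. This holds for every randomization independent of $W$. Under (D), the exponent $1/(d+q+2)$ is optimal for estimators that learn the drift from the simulated states and controls (Proposition 3.1).

The paper is arranged as follows. Section 2 bounds the regression error for an arbitrary forward simulation, and then the time discretization error. Section 3 applies these bounds to (P) and (D), proves the lower bounds, and compares the results with earlier work. Section 4 lists what remains open.

## 2 Regression scheme

Set $h=T/N$, $t_i=ih$, $I_i=I_{t_i}$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. In all upper bounds we assume $h\le h_0$, where $h_0\le\min(1,1/(8L))$ depends only on $L,T,\ell$. Constants $c,C>0$ may depend on $T$, $\lambda$, the dimensions, the constants in the assumptions and the exponents in use. They never depend on $N$, $M$ or the cells.

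The forward process is

$$X_{i+1}=F(X_i,I_i,\Delta W_i),\qquad F(x,a,w)=x+b(x,a)h+\sigma(x,a)w.$$

Write $F=F(x,a,\Delta W)$ for a generic increment $\Delta W$, and put

$$Z^a_h\varphi(x)=h^{-1}\mathbb E[\varphi(F)\Delta W],\qquad T_h^a\varphi(x)=\mathbb E\big[\varphi(F)+hf(x,a,\varphi(F),Z_h^a\varphi(x))\big].$$

In Markovian form, the discrete scheme of [13] is

$$y_N=g,\quad z_i(x,a)=Z_h^ay_{i+1}(x),\quad Q_i(x,a)=T_h^ay_{i+1}(x),\quad y_i=\sup_{a\in A}Q_i(\cdot,a).\tag{2.1}$$

### 2.1 A priori estimates

For $p,s\ge2$, Taylor's formula gives the standard bounds

$$\begin{gathered}\mathbb E\langle F\rangle^p\le(1+Ch)\langle x\rangle^p,\qquad\|\langle F\rangle^p-\langle x\rangle^p\|_s\le C\sqrt h\,\langle x\rangle^p,\\ \mathbb E|F(x,a,\Delta W)-F(x',a,\Delta W)|^p\le(1+Ch)|x-x'|^p.\end{gathered}\tag{2.2}$$

The next lemma is the variance argument of [13, 17], in a form that also applies to empirical averages.

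**Lemma 2.1** [stability]. *Let $\mathsf E$ be the expectation under any probability measure. Let $\xi$ be square integrable, and let $w$ satisfy $|\mathsf Ew|\le h$ and $\mathsf E|w|^2\le(\ell+1)h$. If two numbers $\Delta$ and $r\ge0$ satisfy*

$$|\Delta-\mathsf E\xi|\le Lh\,\mathsf E|\xi|+L|\mathsf E[\xi w]|+r,$$

*then $\Delta^2\le(1+Ch)(\mathsf E\xi^2+r^2/h)$.*

*Proof.* Let $m$ and $s^2$ be the mean and variance of $\xi$. Then $\mathsf E|\xi|\le|m|+s$ and $|\mathsf E[\xi w]|\le h|m|+s\sqrt{(\ell+1)h}$. Hence

$$|\Delta|\le(1+Ch)|m|+C\sqrt h\,s+\sqrt h\,(r/\sqrt h).$$

Apply the Cauchy–Schwarz inequality in $\mathbb R^3$. ∎

**Lemma 2.2** [regularity]. *There is $C_0=C_0(L,T,\ell)$ such that $|Q_i(x,a)|,|y_i(x)|\le C_0\langle x\rangle$. The functions $y_i$ are $C$-Lipschitz, and*

$$|Q_i(x,a)-Q_i(x',a')|+\sqrt h\,|z_i(x,a)-z_i(x',a')|\le C\big(|x-x'|+\sqrt h\,|a-a'|\big).$$

*Proof.* Apply Lemma 2.1 with $\Delta=Q_i(x,a)$, $\xi=y_{i+1}(F)$ and $r=h|f(x,a,0,0)|$. By (2.2), the numbers $K_i=\sup Q_i^2/\langle x\rangle^2$, with $Q_N:=g$, satisfy $K_i\le(1+Ch)K_{i+1}+Ch$. They are therefore bounded.

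Next take

$$\Delta=Q_i(x,a)-Q_i(x',a'),\qquad\xi=y_{i+1}(F(x,a,\Delta W))-y_{i+1}(F(x',a',\Delta W)).$$

For $a=a'$, Lemma 2.1 with $r=Lh|x-x'|$ gives the same recursion for the squared Lipschitz constants of the $y_i$. Consequently $\|\xi\|_2\le C(|x-x'|+\sqrt h|a-a'|)$ in general. The last claim follows from this and $|\mathbb E[\xi\Delta W]|\le\sqrt{\ell h}\,\|\xi\|_2$. ∎

### 2.2 Empirical projections

Fix $\delta\le h$, $\rho\le1$, and a multiple $R\ge1$ of $\delta$. Let $\mathcal B$ be the partition of $\mathcal X_R=[-R,R)^d$ into cubes of side $\delta$. Let $\mathcal D$ be a finite Borel partition of $A$ into sets of diameter at most $\rho$. The basis functions are the indicators of the cells $B\times D$, for $B\in\mathcal B$ and $D\in\mathcal D$.

Simulate $M$ independent paths $(X^m,I^m,\Delta W^m)$, and use the same paths at all dates. Let $n=n_i(B,D)$ be the number of paths with $(X_i^m,I_i^m)\in B\times D$. Let $\hat{\mathbb E}=\hat{\mathbb E}_i^{B,D}$ be the average over these paths, equal to $0$ if $n=0$. Least-squares regression gives $\hat y_N=g$ and, on $B\times D$,

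$$\begin{cases}\hat z_i=h^{-1}\hat{\mathbb E}[\hat y_{i+1}(X_{i+1})\Delta W_i],\\[2pt] \hat Q_i=\Big[\hat{\mathbb E}\big[\hat y_{i+1}(X_{i+1})+hf(X_i,I_i,\hat y_{i+1}(X_{i+1}),\hat z_i)\big]\Big]_y,\\[2pt] \hat y_i(x)=\max_{a\in A}\hat Q_i(x,a).\end{cases}\tag{2.3}$$

Here $[\cdot]_y$ is truncation at $\pm C_0(1+\sqrt d)R$, and $\hat Q_i=0$ outside $\mathcal X_R$. This is the empirical scheme of [13], localized through the support of the basis. The truncations of $\Delta W$ and $\hat z$ made there will not be needed.

*Why the basis matters.* Take $b=\sigma=f=0$, $X_0=0$, $g(x)=\varepsilon+|x|$, and $\mu$ uniform on $[0,1]$. Use the single basis function $(x,a)\mapsto a$. The exact solution equals $\varepsilon$, and its projection errors are at most $\varepsilon$. But exact regression followed by maximization multiplies a positive constant by $\mathbb EI_i/\mathbb EI_i^2=3/2$. For $\varepsilon=(2/3)^N$ and a truncation level at least $1$, the output is $1$. So the bound of [13, Proposition 2.2] fails for the regress-then-maximize scheme with an arbitrary basis. Instabilities of this kind are known in dynamic programming [22].

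We first control the sampling noise. Fix $p\ge2$ and $\Lambda\ge1$. For a path in the cell $B\times D$ at date $i$, put $Y=y_{i+1}(X_{i+1})$ and

$$\chi_1=\frac{Y+hf(X_i,I_i,Y,z_i(X_i,I_i))-Q_i(X_i,I_i)}{R\sqrt h},\qquad\chi_2=\frac{Y\Delta W_i-hz_i(X_i,I_i)}{R\sqrt h},$$

$$\chi_3=\frac{\Delta W_i}{\sqrt h},\qquad\chi_4=\frac{|\Delta W_i|^2}h-\ell,\qquad\chi_5=\frac{\langle X_{i+1}\rangle^p-\mathbb E[\langle X_{i+1}\rangle^p\mid X_i,I_i]}{\sqrt h\,\inf_{x\in B}\langle x\rangle^p}.$$

Let $\Omega_\Lambda$ be the event that $|\hat{\mathbb E}\chi_j|\le\Lambda/\sqrt n$ for all $j$, all dates and all nonempty cells. It involves the exact solution only, which is why the paths can be reused.

**Lemma 2.3** [fluctuations]. *For every $s\ge2$, $\mathbb P(\Omega_\Lambda^c)\le CN|\mathcal B||\mathcal D|\Lambda^{-s}$.*

*Proof.* Fix $i$ and condition on $(X_i^m,I_i^m)_{m\le M}$. The copies of $\chi_j$ in a cell are then independent and centred.

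Their moments of order $s$ are at most $C$. Indeed, the numerator of $\chi_1$ is a centred $CR$-Lipschitz function of $\Delta W_i$. For $\chi_2$, use $|Y|\le CR(1+|\Delta W_i|)$. For $\chi_5$, use (2.2). The cases of $\chi_3$ and $\chi_4$ are immediate.

By the Marcinkiewicz–Zygmund inequality, $\sqrt n\,\hat{\mathbb E}\chi_j$ has conditional moment of order $s$ at most $C$. Markov's inequality and a union bound finish the proof. ∎

Call a cell *full* at date $i$ if $n\ge\Lambda^2/h$. Define $S_N=0$, $S_i=0$ outside $\mathcal X_R$, and, for $x\in B$,

$$S_i(x)=\max_{D\in\mathcal D}\begin{cases}R^2\Lambda^2/n_i(B,D)+\hat{\mathbb E}_i^{B,D}[S_{i+1}(X_{i+1})]&\text{if }B\times D\text{ is full},\\ R^2&\text{otherwise.}\end{cases}\tag{2.4}$$

This plays the role of the iterated suprema of conditional expectations in [13, Proposition 2.2], but it can be computed from the sample.

**Theorem 2.1** [regression error]. *Let Assumption 1 hold, with any law for $X_0$ and any adapted $A$-valued process $I$. On $\Omega_\Lambda$, for all $i<N$, $x\in\mathbb R^d$ and $a\in A$,*

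$$|\hat y_i(x)-y_i(x)|^2+|\hat Q_i(x,a)-Q_i(x,a)|^2\le C\Big(\frac{\delta^2}{h^2}+\frac{\rho^2}h+\frac{\langle x\rangle^p}{R^{p-2}}+S_i(x)\Big).$$

*The same bound holds for $h|\hat z_i(x,a)-z_i(x,a)|^2$ on full cells.*

*Proof.* Let $(x,a)$ lie in a full cell $B\times D$, so that $\Lambda/\sqrt n\le\sqrt h$. Since $\delta\le h$, we have $\langle x'\rangle\le(1+Ch)\langle x\rangle$ for $x'\in B$. The bounds on $\chi_3,\chi_4,\chi_5$ and (2.2) give

$$|\hat{\mathbb E}\Delta W_i|\le h,\qquad\hat{\mathbb E}|\Delta W_i|^2\le(\ell+1)h,\qquad\hat{\mathbb E}\langle X_{i+1}\rangle^p\le(1+Ch)\langle x\rangle^p.\tag{2.5}$$

Put

$$\xi=(\hat y_{i+1}-y_{i+1})(X_{i+1}),\qquad\beta=\delta+\sqrt h\,\rho+R\Lambda\sqrt{h/n}.$$

We have $h\hat z_i=\hat{\mathbb E}[\xi\Delta W_i]+R\sqrt h\,\hat{\mathbb E}\chi_2+h\hat{\mathbb E}z_i(X_i,I_i)$. By Lemma 2.2, for every $(x',a')$ in the cell,

$$\big|h(\hat z_i-z_i(x',a'))-\hat{\mathbb E}[\xi\Delta W_i]\big|\le C\beta.\tag{2.6}$$

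Let $\Delta$ be the value of $\hat Q_i$ before truncation, minus $Q_i(x,a)$. Then

$$\begin{aligned}\Delta-\hat{\mathbb E}\xi={}&h\hat{\mathbb E}\big[f(X_i,I_i,Y+\xi,\hat z_i)-f(X_i,I_i,Y,z_i(X_i,I_i))\big]\\&+R\sqrt h\,\hat{\mathbb E}\chi_1+\hat{\mathbb E}Q_i(X_i,I_i)-Q_i(x,a).\end{aligned}$$

By (2.6) and Lemma 2.2, its absolute value is at most $Lh\hat{\mathbb E}|\xi|+L|\hat{\mathbb E}[\xi\Delta W_i]|+C\beta$. By (2.5), Lemma 2.1 applies to $\hat{\mathbb E}$. Truncation does not increase the distance to $Q_i(x,a)$, so

$$|\hat Q_i-Q_i|^2(x,a)\le(1+Ch)\hat{\mathbb E}\xi^2+C\Big(\frac{\delta^2}h+\rho^2+\frac{R^2\Lambda^2}n\Big).\tag{2.7}$$

Now set

$$H_i(x)=(N-i)(\delta^2/h+\rho^2)+R^{2-p}\langle x\rangle^p+S_i(x),\qquad K_i=K(1+Kh)^{N-i}.$$

Suppose that $|\hat y_{i+1}-y_{i+1}|^2\le K_{i+1}H_{i+1}$, which is true for $i+1=N$. If the constant $K$ is large enough, then $|\hat Q_i-Q_i|^2\le K_iH_i$ in each of the three possible cases.

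- On a full cell, this follows from (2.7), (2.5) and (2.4).
- On any other cell, $|\hat Q_i-Q_i|^2\le CR^2\le CS_i(x)$.
- Outside $\mathcal X_R$, $|\hat Q_i-Q_i|^2\le C_0^2\langle x\rangle^2\le C_0^2R^{2-p}\langle x\rangle^p$.

Taking the supremum over $a$ closes the induction, and $K_i\le Ke^{KT}$. Finally, (2.5) and (2.6) give $h|\hat z_i-z_i|^2\le C(\hat{\mathbb E}\xi^2+\beta^2/h)$ on full cells, and this quantity has just been bounded. ∎

Another basis can be used if its fit is truncated, on each cell, to within $\delta$ of the value in (2.3), in the manner of filtered schemes [7]. Since $(e+\delta)^2\le(1+h)(e^2+\delta^2/h)$, inequality (2.7) and the theorem are preserved. We claim no gain in rate from doing so.

### 2.3 Time discretization

The rates in [14, 11] do not cover a driver depending on $z$, so we prove one. We follow Krylov's method of shaking the coefficients [16], in the form used in [11]. Ordinary mollification does not preserve supersolutions when $f$ is not convex. We replace it by a soft minimum, which produces a variance term that absorbs the defect.

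Write $y^h(t,\cdot)=y_i$ for $t\in[t_i,t_{i+1})$, and $y^h(t,\cdot)=g$ for $t\ge T$.

**Lemma 2.4.** *Suppose in addition that $|b|,|\sigma|,|f(\cdot,\cdot,0,0)|,|g|\le2LR$ for some $R\ge1$. For any two steps $h,h'$,*

$$|y^h-y^{h'}|\le CR\max(h,h')^{1/4},$$

*with $C$ independent of $R$.*

*Proof.* Put $\tau=\max(h,h')^{1/2}$ and $\kappa=R\sqrt\tau$. By symmetry, it suffices to prove $y^{h'}\le y^h+C\kappa$.

*Step 1: shaking.* Define $u_i$ and $u(t,\cdot)$ like $y_i$ and $y^h(t,\cdot)$, but with controls $(a,e)$, $|e|\le\kappa$, and with $b,\sigma,f$ evaluated at $x+e$. Then

$$|u|\le CR,\quad|u-y^h|\le C\kappa,\quad|u(t,x)-u(t',x')|\le C\big(|x-x'|+R\sqrt{|t-t'|+h}\big).\tag{2.8}$$

Each bound follows from Lemma 2.1 by backward induction, with bounded constants $K_i$.

- For the first, take $r=ChR$.
- For the second, propagate $(u_i(x)-y_i(x'))^2\le K_i(|x-x'|^2+\kappa^2)$. Here $r=Lh(|x-x'|+\kappa)$, and the mean square distance between the two Euler steps is at most $(1+Ch)|x-x'|^2+Ch\kappa^2$.
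- The Lipschitz bound in $x$ is proved as in Lemma 2.2.
- For the bound in $t$, fix $(j,x)$ and propagate $(u_i(x')-u_j(x))^2\le K_i(|x'-x|^2+CR^2(t_j-t_i))$ for $i\le j$. Here $\xi=u_{i+1}(F')-u_j(x)$ and $r=ChR$, where the shaken step $F'$ from $x'$ satisfies $\mathbb E|F'-x|^2\le(1+h)|x'-x|^2+ChR^2$.

The first and third bounds also hold for $y^h$, and for $y^{h'}$ with $h'$ in place of $h$.

*Step 2: soft minimum.* Rescale a fixed smooth probability density to a density $\varrho$ supported in $(0,\tau)\times\{|e|<\kappa\}$, and set

$$U(t,x)=-\kappa\log\int\exp\big(-u(t+s,x-e)/\kappa\big)\varrho(s,e)\,ds\,de.$$

By (2.8), $u(t+s,x-e)$ stays within $C\kappa$ of $u(t,x)$ on this support. Differentiating the kernel therefore gives

$$|U-u|\le C\kappa,\qquad|\partial_t^jD_x^lU|\le C\kappa^{1-l}\tau^{-j}\quad(1\le j+l\le4).\tag{2.9}$$

Fix $t\le T-\tau$, $x$ and $a$, and let $F=F(x,a,\Delta W)$. Let $\nu$ be the probability measure on $(s,e)$ with density proportional to $\exp(-u(t+s,x-e)/\kappa)\varrho(s,e)$. Put

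$$\xi(s,e)=u(t+s+h,F-e)-u(t+s,x-e),\qquad\tilde\xi=\xi-\nu(\xi).$$

Then

$$U(t+h,F)-U(t,x)=\nu(\xi)-G,\qquad G=\kappa\log\nu\big(\exp(-\tilde\xi/\kappa)\big).$$

For every value of $\Delta W$ we have $|\tilde\xi|\le C\kappa$ and $\nu(\tilde\xi)=0$. Second-order bounds on the exponential give

$$c\,\nu(\tilde\xi^2)/\kappa\le G\le C\nu(\tilde\xi^2)/\kappa\le C\nu(\tilde\xi^2)^{1/2}.$$

Using the control $(a,e)$ at the point $(t+s,x-e)$ in the definition of $u$ yields

$$0\ge\mathbb E\xi+h\,\mathbb Ef\big(x,a,u(t+s+h,F-e),h^{-1}\mathbb E[\xi\Delta W]\big).$$

Integrate this against $\nu$, and recall that $|u(t+s+h,F-e)-U(t+h,F)|\le C\kappa$. With $V=\mathbb E\nu(\tilde\xi^2)$, we obtain

$$\begin{aligned}T_h^aU(t+h,\cdot)(x)-U(t,x)&\le-\mathbb EG+Ch\kappa+L\,\nu\big(|\mathbb E[(\tilde\xi+G)\Delta W]|\big)\\&\le-cV/\kappa+Ch\kappa+C\sqrt{hV}\le Ch\kappa.\end{aligned}\tag{2.10}$$

*Step 3: change of step.* Let $\mathcal H^aU$ be the left side of (1.1) evaluated on $U$, with $a$ fixed. Put $\phi(s,w)=U(t+s,x+b(x,a)s+\sigma(x,a)w)$. Since $R/\kappa=\tau^{-1/2}$, (2.9) gives $|\partial_s^jD_w^l\phi|\le C\kappa\tau^{-j-l/2}$.

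Let $\theta\le\tau^2$. Two applications of Itô's formula give

$$\big|\mathbb E\phi(\theta,W_\theta)-\phi(0,0)-\theta(\partial_s+\tfrac12\Delta_w)\phi(0,0)\big|\le C\theta^2\kappa/\tau^2\le C\theta\kappa.$$

By Gaussian integration by parts, $\theta^{-1}\mathbb E[\phi(\theta,W_\theta)W_\theta]=\mathbb ED_w\phi(\theta,W_\theta)$. This is within $C\theta\kappa\tau^{-3/2}\le C\kappa$ of $D_w\phi(0,0)$. Also $\mathbb E|\phi(\theta,W_\theta)-\phi(0,0)|\le C\kappa$. Hence

$$\big|T^a_\theta U(t+\theta,\cdot)(x)-U(t,x)-\theta\mathcal H^aU(t,x)\big|\le C\theta\kappa.$$

Taking $\theta=h$ and then $\theta=h'$ turns (2.10) into

$$T^a_{h'}U(t+h',\cdot)\le U(t,\cdot)+Ch'\kappa,\qquad t\le T-\tau.\tag{2.11}$$

*Step 4: comparison.* Let $\varphi,\psi$ be bounded. Linearizing $f$ gives $T_h^a\varphi-T_h^a\psi=\mathbb E[\omega\,(\varphi-\psi)(F)]$, where $\omega=1+h\alpha+\beta\cdot\Delta W$, $|\alpha|,|\beta|\le L$, and $\beta$ is deterministic. Since $\omega^-\le(L|\Delta W|-\frac12)^+\le C|\Delta W|^4$,

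$$T_h^a\varphi-T_h^a\psi\le(1+Ch)\sup(\varphi-\psi)^++Ch^2\sup|\varphi-\psi|.\tag{2.12}$$

Let $m(t)=\sup_x(y^{h'}-U)^+(t,x)$. For $t>T-\tau$, both functions are within $C\kappa$ of $g$, so $m(t)\le C\kappa$. For $t\le T-\tau$, (2.11), (2.12) and $h'R\le\kappa$ give

$$m(t)\le(1+Ch')m(t+h')+Ch'\kappa.$$

Thus $m\le C\kappa$, and $y^{h'}\le U+C\kappa\le y^h+C\kappa$. ∎

**Proposition 2.1** [discretization error]. *Under Assumption 1, for every $\eta>0$ there are $C,p$ such that $|y^h(t,x)-v(t,x)|\le C\langle x\rangle^ph^{1/4-\eta}$ on $[0,T]\times\mathbb R^d$.*

*Proof.* In $b,\sigma,f,g$, replace $x$ by its projection on the ball of radius $R\ge1$. Call the resulting discrete solution $y^{h,R}$. For any $p>2$,

$$|y^h-y^{h,R}|^2\le CR^{2-p}\langle x\rangle^p.\tag{2.13}$$

Outside the ball this follows from Lemma 2.2. Inside it, the bound propagates backward by (2.2) and Lemma 2.1 with $r=0$.

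By Lemma 2.4, $y^{h,R}$ converges uniformly as $h\to0$ to a function $v^R$, and $|y^{h,R}-v^R|\le CRh^{1/4}$. By Step 1, $v^R$ is bounded and continuous. The scheme is consistent, and by (2.12) it is monotone up to $O(h^2)$. This defect vanishes after division by $h$, so the argument of Barles and Souganidis [3] shows that $v^R$ is a viscosity solution of the localized equation.

By (2.13) and Lemma 2.2, $v^R$ converges locally uniformly as $R\to\infty$ to a function of linear growth. Stability and uniqueness of viscosity solutions identify this limit with $v$. Therefore

$$|y^h-v|\le CRh^{1/4}+CR^{1-p/2}\langle x\rangle^{p/2}.$$

Take $R=h^{-\eta}$ and $p$ large. ∎

## 3 Applications

We now estimate $S_i$ in the cases (P) and (D). Given an accuracy $\varepsilon\in(0,1]$ and an exponent $\gamma\in(0,1]$, set

$$\Theta=N/\varepsilon,\quad\delta=\varepsilon h,\quad\rho=\varepsilon\sqrt h,\quad\Lambda=\Theta^\gamma,\quad R=\delta\lceil\Theta^\gamma/\delta\rceil,\quad p=2+2/\gamma.\tag{3.1}$$

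Let $\mathcal D$ be the Voronoi partition of a maximal $\rho/2$-separated subset of $A$. Assumption 2 gives $\mu(D)\ge c\rho^q$ for all $D\in\mathcal D$. Hence $|\mathcal D|\le C\Theta^q$, while $|\mathcal B|\le C\Theta^{(1+\gamma)d}$.

Lemma 2.3 with $s$ large gives $\mathbb P(\Omega_\Lambda^c)\le C\Theta^{-4}$. The first three terms in Theorem 2.1 sum to at most $3\varepsilon^2\langle x\rangle^p$. Moreover, $|\hat y_0-y_0|^2\le C\Theta^2\langle x\rangle^2$ always holds. It follows that

$$\mathbb P\big(S_0(x)>\varepsilon^2\big)\le C\Theta^{-4}\quad\Longrightarrow\quad\mathbb E|\hat y_0(x)-y_0(x)|^2\le C\varepsilon^2\langle x\rangle^p.\tag{3.2}$$

We will use the Chernoff bound: a binomial variable of mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.

### 3.1 Fixed initial point

Here many cells may have probability zero, so we average $S_i$ over the sample.

**Theorem 3.1.** *Let Assumptions 1, 2 and (P) hold. Let $\eta\in(0,1]$, and use (3.1) with $\gamma=\eta/(d+4)$. There is $C$ such that*

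$$M\ge\big(CN^{1+q/2}\big)^N\varepsilon^{-(qN+d+2+\eta)}$$

*implies $\mathbb E|\hat y_0(x_0)-y_0(x_0)|^2\le C\varepsilon^2\langle x_0\rangle^p$.*

*Proof.* The variable $X_i$ does not depend on the jumps of $I$ in $(t_{i-1},t_i]$. Hence

$$\mathbb P(I_i\in D\mid X_i)\ge\varpi:=(1-e^{-\lambda h})\min_{D'\in\mathcal D}\mu(D')\ge c\,\varepsilon^qN^{-1-q/2}.$$

This also holds for $i=0$.

Let $n_i(B)$ be the number of paths with $X_i^m\in B$. Call $B$ *crowded* at date $i$ if $\varpi n_i(B)\ge2\Lambda^2/h$. Condition on $(X_i^m)_m$ and apply the Chernoff bound. Outside an event of probability at most $N|\mathcal B||\mathcal D|e^{-\Lambda^2/4}\le C\Theta^{-4}$, every crowded cube at every date satisfies

$$n_i(B,D)\ge\varpi n_i(B)/2\qquad\text{for all }D\in\mathcal D.$$

We work outside that event. All cells of a crowded cube are then full, and (2.4) gives

$$\sum_{m:X_i^m\in B}S_i(X_i^m)\le\frac2\varpi\Big(R^2\Lambda^2+\sum_{m:X_i^m\in B}S_{i+1}(X_{i+1}^m)\Big).$$

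A full cell adds at most $R^2h$ in (2.4), so $S_i\le(1+T)R^2$ everywhere. For a cube that is not crowded, the left side above is thus at most $2(1+T)R^2\Lambda^2/(\varpi h)$.

Summing over the cubes, we find that $\Sigma_i=\sum_mS_i(X_i^m)$ satisfies

$$\Sigma_i\le\frac2\varpi\big(\Sigma_{i+1}+(1+T)|\mathcal B|R^2\Lambda^2/h\big).$$

Since $\Sigma_N=0$ and $\Sigma_0=MS_0(x_0)$, we get $S_0(x_0)\le C(2/\varpi)^NN\Theta^{d+\eta}/M$. This is at most $\varepsilon^2$ under the stated condition, and (3.2) applies. ∎

### 3.2 Dispersed initial point

The main point is that the Euler scheme keeps a dispersed law dispersed, uniformly in $N$ and without ellipticity.

**Lemma 3.1** [coverage]. *Let Assumption 1 and (D) hold, and let $\gamma\in(0,1]$. For all $R\ge1$, all $i\le N$ and every Borel set $B\subset\mathcal X_R$ of Lebesgue measure $|B|$,*

$$\mathbb P(X_i\in B\mid I)\ge c\,|B|^{1+\gamma}R^{-k-\gamma d}.$$

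*Proof.* Condition on $I$, and let $\Phi(x)$ be the value of $X_i$ when $X_0=x$. Let

$$E=\{|\Delta W_j|\le1/(8L)\text{ for all }j<N\}.$$

A fourth moment bound gives $\mathbb P(E^c)\le CNh^2\le1/2$ if $h_0$ is small. On $E$, each Euler step is the identity plus a $\frac14$-Lipschitz map. So $\Phi$ is a bi-Lipschitz bijection of $\mathbb R^d$.

When $|\Delta W|\le1/(8L)$, we also have $|F-x|\le\langle x\rangle/2$. Expand $\langle F\rangle^{-s}$ to second order around $x$. The term linear in $\Delta W$ has mean zero by symmetry, so

$$\mathbb E\big[\langle F\rangle^{-s}\mathbf 1_{|\Delta W|\le1/(8L)}\big]\le(1+Ch)\langle x\rangle^{-s}.$$

Iterating and applying Markov's inequality gives, for every $s>0$,

$$\mathbb P\big(E,\ \Phi(x)\in\mathcal X_R\big)\le C\min\big(1,(R/\langle x\rangle)^s\big).\tag{3.3}$$

With $(e_j)$ the canonical basis, put

$$J(x)=\prod_{j=1}^d\liminf_{n\to\infty}n\,|\Phi(x+e_j/n)-\Phi(x)|.$$

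By (2.2) and Fatou's lemma, every moment of $J(x)$ is bounded uniformly in $x$. By Hadamard's inequality, $|\det D_x\Phi|\le J$ wherever $\Phi$ is differentiable. The change of variables formula on $E$ then gives

$$\tfrac12|B|\le\int\mathbb E\big[\mathbf 1_E\mathbf 1_{\Phi(x)\in B}J(x)\big]dx.$$

Apply Hölder's inequality with exponents $1+\gamma$ and $1+1/\gamma$:

$$\big(\tfrac12|B|\big)^{1+\gamma}\le\int\mathbb P(\Phi(x)\in B)\langle x\rangle^{-k}dx\ \Big(\int\mathbb E\big[\mathbf 1_E\mathbf 1_{\Phi(x)\in\mathcal X_R}J(x)^{1+1/\gamma}\big]\langle x\rangle^{k/\gamma}dx\Big)^\gamma.$$

The first integral is at most $\mathbb P(X_i\in B)/c_0$. By the Cauchy–Schwarz inequality and (3.3) with $s$ large, the second is at most $CR^{d+k/\gamma}$. ∎

The scheme also produces a feedback control. Let $\hat a_i(x)$ be a measurable maximizer of $\hat Q_i(x,\cdot)$. With the sample held fixed, define its value by $\bar y_N=g$ and $\bar y_i(x)=T_h^{\hat a_i(x)}\bar y_{i+1}(x)$. For $f=f(x,a)$, this is the expected gain of the Euler scheme controlled by $\hat a$.

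**Theorem 3.2.** *Let Assumptions 1, 2 and (D) hold. Let $\eta\in(0,1]$, and use (3.1) with $\gamma=\eta/(2d+k+4)$. There is $C$ such that*

$$M\ge CN^{d+1+q/2+\eta}\,\varepsilon^{-(d+q+2+\eta)}$$

*implies $\mathbb E|\hat y_0(x)-y_0(x)|^2\le C\varepsilon^2\langle x\rangle^p$ for all $x$. Moreover, with probability at least $1-C(\varepsilon/N)^4$, for all $i<N$, $x$ and $a$,*

$$|\hat y_i-y_i|^2(x)+h|\hat z_i-z_i|^2(x,a)\mathbf 1_{\mathcal X_R}(x)\le C\varepsilon^2\langle x\rangle^p,\qquad|\bar y_i-y_i|^2(x)\le CN^2\varepsilon^2\langle x\rangle^p.$$

*Proof.* Each $I_i$ has law $\mu$. By Lemma 3.1, every cell has, at every date, probability at least

$$\pi_*=c\,\delta^{(1+\gamma)d}R^{-k-\gamma d}\rho^q.$$

Put $n_*=(1+T)R^2\Lambda^2/(h\varepsilon^2)$. The condition on $M$ ensures that $M\pi_*\ge2n_*$. Outside an event of probability at most $N|\mathcal B||\mathcal D|e^{-n_*/4}\le C\Theta^{-4}$, all cells therefore contain at least $n_*$ paths. They are then full, and

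$$S_i\le NR^2\Lambda^2/n_*\le\varepsilon^2.$$

Theorem 2.1 and (3.2) give the claims on $\hat y$ and $\hat z$.

Theorem 2.1 also gives $0\le y_i(x)-Q_i(x,\hat a_i(x))\le C\varepsilon\langle x\rangle^{p/2}$. Apply Lemma 2.1 with this quantity as $r$:

$$|y_i-\bar y_i|^2(x)\le(1+Ch)\Big(\mathbb E|y_{i+1}-\bar y_{i+1}|^2\big(F(x,\hat a_i(x),\Delta W)\big)+C\varepsilon^2\langle x\rangle^p/h\Big).$$

Backward induction and (2.2) prove the last claim. ∎

*Proof of Theorem 1.1.* Apply Theorems 3.1 and 3.2 with, respectively,

$$\varepsilon=CN^{1/2+1/q}M^{-1/(qN+d+2+\eta)}\qquad\text{and}\qquad\varepsilon=CNM^{-1/(d+q+2+\eta)}.$$

If this number exceeds $1$, take any cells with $R\le2$. The error is then at most $C\langle x\rangle$. This proves the first two bounds.

For the last two, add the error from Proposition 2.1. Under (P), take $N=\lfloor c\log M/\log\log M\rfloor$ and $\varepsilon=N^{-1/4}$. Under (D), take $N=\lceil\varepsilon^{-4}\rceil$, so that $M\ge C\varepsilon^{-(5d+3q+6+5\eta)}$ suffices. Since $\eta$ is arbitrary, the claims follow. ∎

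### 3.3 Lower bounds

In this subsection $A=[0,1]^q$, and suprema are taken over all data satisfying Assumption 1 with $L=2q$.

A *sample estimator* is a measurable function of the paths $(X^m,I^m,\Delta W^m)$, the coefficients $b$ and $\sigma$, the functions $f(X_i^m,\cdot,\cdot,\cdot)$, and the values $g(X_N^m)$. This includes the regression scheme with any basis that is fixed in advance or selected from these data.

The hard example is a tracking problem. Let $\psi:\mathbb R^q\to A$ apply the map $s\mapsto\operatorname{dist}(s,2\mathbb Z)$ to each coordinate, and put

$$\zeta_N=h\sum_{i<N}|I_i-\psi(W_{t_i})|_1.$$

Here $W$ is $q$-dimensional and $|\cdot|_1$ is the sum of the absolute values of the coordinates.

**Lemma 3.2** [small deviations]. *There is $C_1\ge1$, depending only on $T$ and $q$, with the following property. Let $I$ be any $A$-valued process independent of $W$. Let $j\ge1$ be an integer with $n:=\lfloor N/j\rfloor-1\ge1$. Then, for all $\varepsilon>0$,*

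$$\mathbb P(\zeta_N<\varepsilon)\le(C_1\varepsilon\sqrt n)^{qn}.$$

*Proof.* Condition on $I$, and put $\tau=jh\in[T/(3n),T]$. If $\Gamma$ is a real Gaussian variable of variance $\tau$ and arbitrary mean, then $\operatorname{dist}(\Gamma,2\mathbb Z)$ has density at most $2(2\pi\tau)^{-1/2}+1\le C/\sqrt\tau$. Thus, for all $\iota\in\mathbb R$ and $\theta>0$,

$$\mathbb E\exp\big(-\theta\tau|\iota-\operatorname{dist}(\Gamma,2\mathbb Z)|\big)\le C\theta^{-1}\tau^{-3/2}.$$

For $0\le s<j$, let

$$\zeta^{(s)}=\tau\sum_{l=1}^n|I_{s+lj}-\psi(W_{t_{s+lj}})|_1.$$

Successive conditioning gives $\mathbb Ee^{-\theta\zeta^{(s)}}\le(C\theta^{-1}\tau^{-3/2})^{qn}$. Since $\zeta_N\ge j^{-1}\sum_s\zeta^{(s)}$, convexity gives the same bound for $\mathbb Ee^{-\theta\zeta_N}$. Markov's inequality with $\theta=qn/\varepsilon$ yields

$$\mathbb P(\zeta_N<\varepsilon)\le\big(C\varepsilon n^{-1}\tau^{-3/2}\big)^{qn}\le(C_1\varepsilon\sqrt n)^{qn}.\qquad∎$$

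**Theorem 3.3.** *Let $d>q$, $\ell\ge q$, $X_0=0$, $N\ge2$ and $M\ge3$. Let $I$ be any $A$-valued process independent of $W$, whose law does not depend on the data. Every sample estimator $\hat Y$ satisfies*

$$\sup\mathbb E|\hat Y-y_0(0)|\ge cN^{-1/2}M^{-\frac1{q(N-1)}},\qquad\sup\mathbb E|\hat Y-v(0,0)|\ge\frac c{\log M}.$$

*If $N\ge\log M+2$, both suprema are at least $c/\sqrt{\log M}$. The constant $c$ depends only on $T$ and $q$.*

*Proof.* Unused coordinates play no role, so let $d=q+1$ and $\ell=q$. Write $x=(w,\zeta)\in\mathbb R^q\times\mathbb R$. Take $f=0$ and the dynamics

$$dw=dW,\qquad d\zeta=|a-\psi(w)|_1\,dt.$$

Compare the payoffs $g_0=0$ and $g_1=(\varepsilon-|\zeta|)^+$, where $\varepsilon\le1$. The feedback $a=\psi(w)$ keeps $\zeta$ at $0$, in discrete and in continuous time. So $y_0(0)$ and $v(0,0)$ both equal $0$ for $g_0$, and both equal $\varepsilon$ for $g_1$.

With $n$ as in Lemma 3.2, take

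$$\varepsilon=\frac{(2M)^{-1/(qn)}}{C_1\sqrt n}.$$

With probability at least $1/2$, all $M$ paths have $\zeta_N\ge\varepsilon$. On this event the estimator receives the same input in both problems. One of its two mean errors is therefore at least $\varepsilon/4$.

The choice $j=1$ gives the first bound. If $N\ge\log M+2$, take $j=\lfloor N/(\lceil\log M\rceil+1)\rfloor$. Then $\log M\le n\le C\log M$, so $\varepsilon\ge c/\sqrt{\log M}$.

It remains to treat $v$ when $N<\log M+2$. Take $b=(0,1)$, $\sigma=0$ and $g=0$. Compare $f_0=0$ with $f_1=\operatorname{dist}(\zeta,h\mathbb Z)$. The inputs are identical, while the values $v(0,0)$ differ by $Th/4\ge c/\log M$. ∎

For these dimensions, Theorems 3.1 and 3.3 place the reciprocal of the best exponent under (P) between $qN-q$ and $qN+d+2$. They also show that, for large $N$ and $\varepsilon\le1/N$, the number of paths needed for worst-case accuracy $\varepsilon$ on $y_0(0)$ satisfies $\log M\asymp N\log(1/\varepsilon)$.

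Under (D), the classical two-point argument of nonparametric estimation [21] applies.

**Proposition 3.1.** *Let $X_0$ have a bounded density and let $\mu$ be uniform. Let $\hat Y$ be a measurable function of $(X_i^m,I_i^m)_{i,m}$ and of $\sigma,f,g$, as $\hat y_0(0)$ is when $f$ does not depend on $z$. Then*

$$\sup\mathbb E|\hat Y-y_0(0)|\ge cN^{-1}M^{-1/(d+q+2)},$$

*even if the supremum is restricted to $f=0$.*

*Proof.* Take $\sigma w=w_1e_1$, $f=0$ and $g(x)=x_1$. Compare $b_0=0$ with $b_1=(\varepsilon-|x|-|a|)^+e_1$. For $b_0$ we have $y_0(0)=0$. For $b_1$, induction gives $y_i(x)\ge x_1$, so $y_0(0)\ge Q_0(0,0)\ge h\varepsilon$.

Under $b_0$, $X_i$ is independent of $I_i$, and its density is bounded by the same constant as that of $X_0$. The Kullback–Leibler divergence between the two laws of the sample is thus

$$\frac{Mh}2\sum_{i<N}\mathbb E_{b_0}|b_1(X_i,I_i)|^2\le CM\varepsilon^{d+q+2}.$$

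For $\varepsilon=cM^{-1/(d+q+2)}$, Pinsker's inequality bounds their total variation distance by $1/2$. One of the two mean errors is then at least $h\varepsilon/4$. ∎

### 3.4 Comparisons with earlier work

Empirical regression for backward SDEs with an uncontrolled forward process was analyzed in [17]. Piecewise constant bases were studied for optimal switching in [1], and recently for a randomized switching scheme in [23]. These two works have finitely many regimes, and their estimates rely on minimal cell probabilities. Theorem 3.1 needs no such quantity, and Lemma 3.1 bounds it for the degenerate Euler scheme under (D).

In reinforcement learning, regression followed by maximization is called fitted Q-iteration. The stability of local averaging goes back to [8]. Errors are commonly propagated through concentrability coefficients [18], and the factor $(2/\varpi)^N$ in Section 3.1 is an empirical version of one. The closest recent result is [9]. It obtains the minimax exponent $1/(d+q+2)$ for discounted deterministic dynamics, assuming fresh samples, a lower bound on the design density, and a function class closed under the Bellman operator. So this exponent is not new in itself. Here it is obtained for degenerate diffusions with a nonlinear driver, from a single set of paths, with coverage proved and with polynomial dependence on $N$.

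Among neural network methods, the analysis in [10] requires bounded transition densities. The one in [4] allows degenerate diffusions, but it concerns policy optimization and gives no rate in the size of the approximation class.

That randomized controls can miss the relevant states was observed in [2, 20]. The exponential cost of undirected exploration is classical for finite Markov decision processes [12]. Theorem 3.3 quantifies it for diffusions in fixed dimension, with Lipschitz constants independent of $N$. Dispersing the initial state is a known device for American options [19]. Moment estimates for Jacobians are also standard in the study of measures transported by stochastic flows; see for instance [6].

Finally, for the time discretization, [14] obtains the order $1/10$ for a class of drivers independent of $z$. The order $1/4$ is proved in [11] for $f=f(x,a)$ and bounded coefficients. Proposition 2.1 gives every order below $1/4$ under Assumption 1 alone.

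## 4 Conclusion

With a piecewise constant basis and a randomization satisfying Assumption 2, the algorithm of [13] converges at an explicit rate under that paper's Lipschitz assumptions. From a fixed initial point, its worst-case rate is logarithmic in the number of paths when $d>q$ and $\ell\ge q$. Drawing the initial point from a heavy-tailed density makes the rate polynomial, with no other change to the algorithm.

Several questions remain.

- Under (P), there is a gap between the lower bound $1/\log M$ and the upper bound $(\log M)^{-1/4+\eta}$.
- Under (D), we do not claim that the power of $N$, or the global exponent $1/(5d+3q+6)$, is optimal.
- Our upper bounds do not cover the global parametric bases used in the experiments of [13], unless they are truncated locally as in Section 2.2.
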